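# Explicit Path Alignment Enforces Demographic Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn a fair representation is to require that gradient descent, run separately on two sub-groups, visits the same sequence of predictors. This *explicit path alignment* was proposed as a route to the sufficiency rule. We ask which rule it actually enforces. For logistic heads, the answer is demographic parity.

Take any two finite datasets for which an optimal head exists, any initialization, and any constant step size below the inverse smoothness constant. We prove that the two paths coincide if and only if the two gradient fields agree on the entire affine hull of the path. No genericity is assumed, and the proof rests on the Ax–Schanuel theorem. Consequently, from zero initialization, explicit alignment attains exactly the endpoint-aligned scores that satisfy demographic parity. With random step sizes, this characterization holds for all bounded distributions. Finally, for typical runs in dimension $d$, aligning $T$ steps to tolerance $\epsilon$ leaves a Wasserstein parity gap of sharp order $T^{-1/d}+(\log 1/\epsilon)^{-1/(d+1)}$.

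## 1 Introduction

A fair representation must be fair with respect to some rule, and the common rules conflict. *Independence*, or demographic parity, asks that the score have the same distribution in both sub-groups. *Sufficiency* asks that a given score carry the same expected label in both. When base rates differ, the two cannot hold together (Barocas et al., 2023).

Shui et al. (2022) pursue sufficiency by learning a representation on which the sub-groups share an optimal predictor. They describe two mechanisms. Explicit alignment makes the two optimization paths identical, whereas implicit alignment matches only their endpoints. They adopt the second to save computation, and propose an efficient version of the first as future work.

We ask what such an algorithm would achieve: **which representations have identical paths?**

A path is a countable set with one accumulation point, so one might expect it to reveal little about the data. Moreover, a theorem about generic data would not settle the question. The representation is trained after the initialization and step size are chosen, and it is trained precisely to make the paths agree. It could therefore land in any exceptional set. Our contributions are as follows.

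**A classification without exceptional datasets** On finite data, paths are aligned exactly when the gradients agree on the affine hull of the path (Theorem 3.1). At the level of scores, explicit alignment equals implicit alignment plus independence (Corollary 3.3).

**Arbitrary distributions** Almost every sequence of step sizes yields the same characterization of scores, simultaneously for all bounded representations. On $n$ examples, $(n+3)d^2$ steps suffice (Theorem 4.1).

**Sharp rates** For typical runs, we determine up to constants how much disparity survives a finite horizon and a finite tolerance (Theorem 4.2).

## 2 Alignment rules

The sub-groups have distributions $\mathcal D_0,\mathcal D_1$ and labels $Y\in\{-1,1\}$. The representation is $Z=\lambda(X)\in\mathbb R^d$, normalized so that $\|Z\|\le1$. It *has an intercept* if its first coordinate is a nonzero constant. A head $h\in\mathbb R^d$ has losses

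$$\mathcal L_a(h)=\mathbb E_a\log(1+e^{-Yh\cdot Z})+\tfrac\rho2\|h\|^2,\qquad a\in\{0,1\},$$

where $\rho\ge0$ is an optional weight decay. **Throughout, we assume that $\mathcal L_0$ attains its minimum.** This is needed to define the bi-level objective of Shui et al., and it is automatic when $\rho>0$.

From a common initialization $h^{(0)}$, each sub-group runs

$$h_a^{(t+1)}=h_a^{(t)}-\eta_t\nabla\mathcal L_a(h_a^{(t)}).$$

The steps lie in a compact interval $I\subset(0,\bar\eta)$, where $\bar\eta=1/(\frac14+\rho)$. We abbreviate $h^{(t)}=h_0^{(t)}$ and write $\mathcal A$ for the affine hull of $\{h^{(t)}:t\ge0\}$.

**Implicit alignment** means that $\mathcal L_0$ and $\mathcal L_1$ have a common minimizer.

**Explicit alignment** means that $h_0^{(t)}=h_1^{(t)}$ for all $t$.

**Gradient gap** Write $\Delta=\mathbb E_1-\mathbb E_0$ and $\sigma(w)=1/(1+e^{-w})$. Then

$$g(h):=\nabla\mathcal L_1(h)-\nabla\mathcal L_0(h)=\tfrac12\Delta\big[Z\tanh(h\cdot Z/2)\big]-\tfrac12\Delta[YZ].\tag{1}$$

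The paths agree for $T$ steps exactly when $g(h^{(t)})=0$ for all $t<T$.

**Standard facts** For $0\le\eta<\bar\eta$, the map $\eta\nabla\mathcal L_0$ is a contraction, and $F_\eta=\mathrm{Id}-\eta\nabla\mathcal L_0$ is a nonexpansive analytic diffeomorphism of $\mathbb R^d$.

Let $E=\mathbb R^d$ if $\rho>0$. Otherwise, let $E$ be the span of the support of $Z$ under $\mathcal D_0$. Every $F_\eta$ preserves $h^{(0)}+E$, on which $\mathcal L_0$ has positive definite Hessian and a unique minimizer $h^\star$. The path converges geometrically to $h^\star$. We put $H=\nabla^2\mathcal L_0(h^\star)$ and call $\hat Y=h^\star\cdot Z$ the *score*.

## 3 Explicit path alignment as an independence constraint

We begin with the setting of empirical training: finite data and a constant step. An *exponential sum* is a finite sum $\sum_\xi a_\xi e^{\xi\cdot h}$ with constant coefficients and frequencies $\xi\in\mathbb R^d$.

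**Theorem 3.1 (Path rigidity).** *Let $\mathcal D_0,\mathcal D_1$ be finitely supported. For every constant step $\eta\in(0,\bar\eta)$ and every initialization, the paths are aligned if and only if $g=0$ on $\mathcal A$. More generally, an exponential sum that vanishes at $h^{(t)}$ for infinitely many $t$ vanishes on all of $\mathcal A$.*

The proof is in Appendix A. The theorem allows repeated or resonant Hessian eigenvalues, and arbitrary relations among the data, the step and the initialization.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that the representation has an intercept.*

1. *If $\mathcal A=\mathbb R^d$, the paths are aligned if and only if $Z$ has the same law in both sub-groups and $\Delta[YZ]=0$.*
2. *If $h^{(0)}=0$ and the paths are aligned, the orthogonal projection of $Z$ onto $\mathcal A$ has the same law in both sub-groups. In particular, so do $\hat Y$ and all intermediate scores $h^{(t)}\cdot Z$, jointly.*

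**Relation to implicit alignment** Letting the representation and its dimension vary gives an exact comparison of the two mechanisms.

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\rho=0$ and $h^{(0)}=0$, and consider representations with an intercept. A score is attainable under explicit alignment if and only if it is attainable under implicit alignment and satisfies the independence rule.*

Both corollaries are proved in Appendix B. The additional constraint can be severe. Suppose the empirical sub-groups have coprime sizes $n_0,n_1$. Each atom of their common score distribution has a mass that is a multiple of both $1/n_0$ and $1/n_1$, so that mass is $1$. Exact explicit alignment from zero then permits only constant scores.

**Relation to a finite inner loop** Fix $d$, $\rho$ and a labelled sample, and bound $\|h^{(0)}\|$. Each $g(h^{(t)})$ is analytic in the embedded examples, $\eta$ and $h^{(0)}$. The ring of real-analytic functions on a compact cube is Noetherian (Frisch, 1967), so finitely many of the equations $g(h^{(t)})=0$ imply the others. One finite horizon therefore enforces Theorem 3.1 for all representations and constant step sizes.

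## 4 Beyond finite samples

For a general distribution, $g$ is no longer a ratio of exponential sums. An arbitrarily small random variation of the step size compensates for this.

**Theorem 4.1 (Universal step sizes).** *Draw the $\eta_t$ independently and uniformly from $I$, an interval of positive length. With probability one, the following holds simultaneously for all distributions, representations and initializations. If the paths are aligned, then*

$$g=0\quad\text{on}\quad h^\star+\operatorname{span}\{H^k(h^{(0)}-h^\star):k\ge0\}.$$

*If, in addition, $H|_E$ has simple eigenvalues, then $g=0$ on $\mathcal A$.*

*Moreover, fix $d$ and a labelled sample of $n$ examples in total. With probability one, for every representation and initialization, alignment for $(n+3)d^2$ steps implies alignment forever.*

The proof is in Appendix C. When $h^{(0)}=0$, the displayed space contains the line $\mathbb Rh^\star$. This is all that Corollary 3.3 needs. Hence, **with random steps, Corollary 3.3 holds for arbitrary distributions**, with no condition on the spectrum.

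### 4.1 The effect of approximate alignment: horizon and tolerance

Let $\mathcal Z=\{z:\|z\|\le1,\ z_1\ge c_0\}$, where $0<c_0<1$. The positive coordinate removes the symmetry $(Z,Y)\mapsto(-Z,-Y)$ of the loss.

Fix the law of $(Z,Y)$ in sub-group $0$, a constant step and an initialization. Define $\mathrm{Gap}(T,\epsilon)$ as the supremum of the Wasserstein-1 distance between the two laws of $Z$. The supremum runs over all laws of sub-group $1$ on $\mathcal Z\times\{-1,1\}$ with $\max_{t\le T}\|h_1^{(t)}-h_0^{(t)}\|\le\epsilon$.

**Theorem 4.2 (Sharp parity gap).** *Suppose that under $\mathcal D_0$, $Z$ has a bounded density on $\mathcal Z$, and that $H$ has $d$ distinct positive eigenvalues. For almost every $(\eta,h^{(0)})$, there are $c,C>0$ such that, for all $T\ge1$ and $0\le\epsilon\le\frac12$,*

$$cR\le\mathrm{Gap}(T,\epsilon)\le CR,\qquad R=T^{-1/d}+(\log1/\epsilon)^{-1/(d+1)}.$$

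*The upper bound does not require a density.*

The proof is in Appendix D. Forcing a parity gap of order $\delta$ thus takes $\Theta(\delta^{-d})$ steps, matched to $\Theta(\delta^{-d-1})$ digits. Along the exact path, independence sets in at a polynomial rate. Under a tolerance, it sets in only logarithmically.

## 5 Related Work

**Invariance and path matching** Implicit alignment is the constraint of Invariant Risk Minimization (Arjovsky et al., 2019). Kamath et al. (2021) showed that, with linear heads, it can fail to equalize conditional expectations. Matching paths is also an objective in dataset distillation (Cazenavette et al., 2022). Theorem 3.1 characterizes its exact solutions for a single logistic run.

**Identification from one trajectory** Scholl et al. (2023) reduce this problem to sets of uniqueness. Shumaylov et al. (2025) give criteria based on attractor dimension and on the absence of analytic semi-invariants. Boullé et al. (2026) prove a zero-one law for a fixed finite dictionary and almost every input. Yang (2026) studies identification from loss curves of quadratic networks.

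It is also known that multiplicatively independent multipliers at a fixed point produce dense orbits (Amerik et al., 2011, in the algebraic setting). That mechanism is the starting point of Theorem 4.2. It cannot prove Theorem 3.1, because logistic paths can lie on non-affine analytic curves (Section 6). We know of no earlier classification covering all datasets, and no earlier matching rates in horizon and tolerance.

**Tools** Interpolating an orbit near an attracting point to control its zeros appears in Scanlon (2010). Pole arguments for sigmoid networks go back to Fefferman (1994). Marcotte and Bruna (2026) apply the theorem of Ax (1971) to attention networks.

The dimension count in Appendix C follows the universal-input arguments of Sussmann (1979) and Sontag (2002). Those show that a generic input distinguishes whatever some input can distinguish. Our addition is to identify what step sizes can distinguish. Appendix D uses Prony-type annihilating polynomials, and a passage from moments to Wasserstein distance in the spirit of Kong and Valiant (2017).

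## 6 Examples

Take $\rho=0$ throughout this section.

**Aligned but not sufficient** Let $V$ be uniform on $\{-1,0,1\}$ in both sub-groups, and put $Z=(1,V)/\sqrt2$. Set

$$\mathbb E_0[Y|V]=V/2,\qquad \mathbb E_1[Y|V]=V/2+(3V^2-2)/8.$$

By (1), $g\equiv0$, so all paths are aligned. The score is $\hat Y=V\log3$. At $\hat Y=0$, the expected labels are $0$ and $-1/4$. This is consistent with Proposition 3.1 of Shui et al., whose proof optimizes over unrestricted heads.

**Sufficient but not alignable** Let $Z=(1,V)/\sqrt5$ and $\mathbb E_a[Y|V]=\tanh(V/2)$. In sub-group $0$, let $V$ be uniform on $\{\pm1\}$. In sub-group $1$, let it be uniform on $\{\pm2\}$ with probability $\tanh(\frac12)/(2\tanh1)$, and zero otherwise.

The base rates agree, the first steps from zero agree, and the endpoints agree. The score $\hat Y=V$ is exactly sufficient. Yet by Corollary 3.3, no representation with an intercept produces this score through aligned paths from zero.

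**Analyticity is not enough** Take $\mathcal L_0=\frac14h_1^2+\frac38h_2^2$, $\eta=1$ and $h^{(0)}=(1,1)$. The path lies on the parabola $h_2=h_1^2$. Adding a small multiple of $(h_2-h_1^2)^2e^{-\|h\|^2}$ preserves both strong convexity and the path. So Theorem 3.1 fails for general analytic losses.

Logistic paths can also lie on curves. Data on two coordinate axes can give $\mathcal L_0=f(h_1)+f(h_2)$. If $h_2$ starts one step ahead of $h_1$, the path stays on $h_2=h_1-\eta f'(h_1)$. Thus the exponential sums in Theorem 3.1 cannot be allowed polynomial coefficients.

## 7 Conclusion

For logistic heads, explicit and implicit alignment impose different constraints. From zero initialization, their difference is exactly the independence rule. An efficient exact explicit algorithm would therefore bring back the rule that sufficiency was meant to replace.

## Limitations

We treat linear heads with logistic loss. A linear head with square loss sees only first and second moments, so it cannot force full independence.

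We do not know whether Theorem 3.1 holds for all infinitely supported distributions with a constant step. The finite horizon in Section 3 is not effective.

Theorem 4.2 does assume a typical run, and its constants depend on the instance. With an intercept, its upper bound stands, but our construction gives only the lower bound $cR^{d/(d-1)}$, for a bounded density on the hyperplane.

## References

- Amerik, Bogomolov, Rovinsky (2011). Remarks on endomorphisms and rational points. *Compositio Math.* 147.
- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Arnold (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*, Ch. 5.
- Ax (1971). On Schanuel's conjectures. *Ann. Math.* 93.
- Barocas, Hardt, Narayanan (2023). *Fairness and Machine Learning*.
- Boullé, Halikias, Otto, Townsend (2026). One-shot identification of analytic systems. arXiv:2611.30470.
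- Cazenavette, Wang, Torralba, Efros, Zhu (2022). Dataset distillation by matching training trajectories. *CVPR*.
- van den Dries (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. AMS* 15.
- van den Dries (1998). *Tame Topology and O-minimal Structures*, Ch. 4.
- Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Frisch (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
- Kamath, Tangella, Sutherland, Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS*.
- Kong, Valiant (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Marcotte, Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Richter (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter DGVM* 3.
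- Scanlon (2010). A Euclidean Skolem–Mahler–Lech–Chabauty method. arXiv:1010.0482.
- Scholl, Bacho, Boche, Kutyniok (2023). The uniqueness problem of physical law learning. *ICASSP*.
- Shui, Chen, Li, Wang, Gagné (2022). Fair representation learning through implicit path alignment. *ICML*.
- Shumaylov, Zaika, Scholl, Kutyniok, Horesh, Schönlieb (2025). When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.
- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Sussmann (1979). Single-input observability of continuous-time systems. *Math. Systems Theory* 12.
- Yang (2026). Spectral indistinguishability and learning-curve identifiability in quadratic networks. arXiv:2610.20678.

## Appendix A. Proof of Theorem 3.1

We use two classical results.

**Ax–Schanuel** (Ax, 1971). Let $y_1,\dots,y_n$ be analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then
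$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1.$$

**Poincaré–Dulac** (Arnold, 1988). Suppose a real-analytic map has a fixed point where its derivative is diagonalizable with eigenvalues $\mu_i\in(0,1)$. In suitable analytic local coordinates, the map reads $u_i\mapsto\mu_iu_i+\sum_\alpha c_{i\alpha}u^\alpha$. The sum runs over the finitely many $\alpha$ with $|\alpha|\ge2$ and $\mu^\alpha=\mu_i$.

Let $z_i$ be the support points of $Z$ under $\mathcal D_0$, with masses $p_i>0$. With $\theta=1-\eta\rho\in(0,1]$, the update is

$$F(h)=\theta h-\eta\sum_ip_iz_i\,\sigma(z_i\cdot h)+\text{const}.\tag{2}$$

**Step 1: interpolating the path.** Apply Poincaré–Dulac on $h^\star+E$, writing $h=\Phi(u)$. The nonlinear terms in coordinate $i$ involve only coordinates $j$ with $\mu_j>\mu_i$. By induction, the tail of the path is therefore $u_i(t)=\mu_i^tq_i(t)$, for polynomials satisfying

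$$q_i(t+1)-q_i(t)=\mu_i^{-1}\sum_\alpha c_{i\alpha}q(t)^\alpha.$$

These polynomial identities hold for all real $t$. Hence $\gamma(t)=\Phi(u(t))$, defined for large real $t$, interpolates the path and satisfies $\gamma(t+1)=F(\gamma(t))$. We work with germs at $t=+\infty$ and write $S$ for the shift $t\mapsto t+1$.

For $f$ analytic near $h^\star$, the Taylor series of $f\circ\Phi$ gives a convergent expansion

$$f(\gamma(t))=\sum_{\omega\in\{\mu^\alpha\}}P_\omega(t)\,\omega^t$$

with polynomials $P_\omega$. By Taylor's remainder estimate, the terms with $\omega<\omega_0$ contribute $o(\omega_0^t)$. Two consequences follow.

* **(P1)** Either $f\circ\gamma$ is the zero germ, or it has no large zeros. Indeed, its leading nonzero term dominates.
* **(P2)** If $p(S)(f\circ\gamma)=0$ for a polynomial $p\ne0$, then $P_\omega=0$ whenever $p(\omega)\ne0$. Indeed, $p(S)$ multiplies the leading coefficient of $P_\omega$ by $p(\omega)$. The expansion is then finite, so $f\circ\gamma$ extends to an entire function.

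**Step 2: algebraic independence.** Put $x=\gamma-h^\star$. Fix any finite set $\Xi\subset\mathbb R^d$ containing the $z_i$, and define

$$M=\operatorname{span}_{\mathbb Q}\{S^s(\xi\cdot x):\xi\in\Xi,\ s\ge0\}.$$

Every element of $M$ has the form $f\circ\gamma$ and tends to zero. As a finitely generated module over the principal ideal domain $\mathbb Q[S]$, it decomposes as

$$M=M_{\rm tor}\oplus\bigoplus_{j=1}^r\mathbb Q[S]\,m_j,$$

where the $m_j$ are free generators and $\dim_{\mathbb Q}M_{\rm tor}<\infty$. After dividing the $m_j$ by an integer, every $\xi\cdot x$ lies in $M_{\rm tor}+\sum_j\mathbb Z[S]m_j$. Set

$$K=\mathbb C(m,e^m:m\in M_{\rm tor}),\qquad W_{j,s}=\exp(S^sm_j).$$

The field $K$ has finite transcendence degree over $\mathbb C$, and $SK\subset K$. We claim that **the $W_{j,s}$ are algebraically independent over $K$**.

Let $K_n$ be generated over $K$ by the coordinates of $x$ and the $W_{j,s}$ with $s<n$. Choose an integer $b$ such that:

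* each $\exp(\xi\cdot S^s\gamma)$ is a nonzero element of $K$ times a Laurent monomial in the $W_{j,s'}$ with $s'\le s+b$;
* each $m_j$ is a combination of the $S^s(\xi\cdot x)$ with $s\le b$.

By (2) and induction, the coordinates of $S^sx$ lie in $K_{s+b}$. Thus $K_{n+2b}$ contains the $rn$ functions $S^sm_j$ with $s<n$, together with their exponentials. These functions are $\mathbb Q$-independent modulo constants, since they are independent and tend to zero. Ax–Schanuel gives

$$\operatorname{trdeg}_{\mathbb C}K_{n+2b}\ge rn.\tag{3}$$

Suppose the $W_{j,s}$ with $s<k$ satisfied a nontrivial polynomial relation over $K$. Shifting it gives a relation in every block of $k$ consecutive times. Therefore

$$\operatorname{trdeg}_{\mathbb C}K_{kn}\le\operatorname{trdeg}_{\mathbb C}K+d+(rk-1)n.$$

For large $n$, this contradicts the lower bound $r(kn-2b)$ from (3). The claim follows.

**Step 3: the torsion part.** Let $J=\{i:z_i\cdot x\in M_{\rm tor}\}$. For $m=\sum_sc_s\cdot S^sx\in M_{\rm tor}$, equation (2) gives

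$$(S-\theta)m=\text{const}-\eta\sum_s\sum_ip_i(c_s\cdot z_i)\,\sigma(z_i\cdot S^s\gamma).\tag{4}$$

The left side and the terms with $i\in J$ lie in $K$. Every other sigmoid equals $1/(1+aW^{\mathbf k})$, where $a\in K\setminus\{0\}$ and $W^{\mathbf k}$ is a nontrivial Laurent monomial.

By Step 2, we may treat the $W_{j,s}$ as indeterminates. Substitute integer powers of a single indeterminate $w$, chosen so that none of these finitely many monomials becomes trivial. Then set $w=0$. Each such sigmoid becomes $0$ or $1$. Hence **(4) also holds with $i$ restricted to $J$**, with a different constant.

Let $y$ be the orthogonal projection of $x$ onto $\operatorname{span}\{z_i:i\in J\}$. For $i\in J$, put $\phi_i=z_i\cdot\gamma=z_i\cdot h^\star+z_i\cdot y$. By (P2), $y$ and the $\phi_i$ are entire. Applying the restricted identity to each $m=z_i\cdot x$ with $i\in J$ yields

$$y(t+1)-\theta y(t)=\text{const}-\eta\sum_{i\in J}p_iz_i\,\sigma(\phi_i(t)).$$

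Take the bilinear dot product with $y'(t)$. It follows that the meromorphic function

$$\sum_{i\in J}p_i\,\phi_i'\,\sigma(\phi_i)=\sum_{i\in J}p_i\,\frac{(1+e^{\phi_i})'}{1+e^{\phi_i}}$$

is entire. All residues of the summands are positive, so their poles cannot cancel. Thus no $1+e^{\phi_i}$ has a zero, and Picard's theorem makes every $\phi_i$ constant.

The restricted form of (4) now says that $(S-\theta)m$ is constant for every $m\in M_{\rm tor}$. The constant is zero, since $m\to0$. By (P2), $m=P(t)\theta^t$ with $P(t+1)=P(t)$, so $m$ is a multiple of $\theta^t$.

If $\theta=1$, this forces $M_{\rm tor}=0$. If $\theta<1$, then $\theta^t$ ranges over an interval. In both cases, the functions $e^m$ with $m\in M_{\rm tor}$ are linearly independent over $\mathbb C$. By Step 2, distinct monomials in the $W_{j,s}$ with rational exponents are linearly independent over $K$. Therefore

$$\{e^m:m\in M\}\ \text{is linearly independent over }\mathbb C.\tag{5}$$

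**Step 4: the affine hull.** Let $U$ be the span of $x(t)$ over large real $t$. By (P1), large integers give the same span. So $\mathcal A'=h^\star+U$ is contained in $\mathcal A$ and contains the tail of the path.

Suppose $\sum_\xi a_\xi e^{\xi\cdot h}$ vanishes at $h^{(t)}$ for infinitely many $t$, and include its frequencies in $\Xi$. By (P1),
$$\sum_\xi a_\xi e^{\xi\cdot h^\star}e^{\xi\cdot x}=0.$$
We have $\xi\cdot x=\xi'\cdot x$ exactly when $\xi-\xi'\perp U$. By (5), the coefficients $a_\xi e^{\xi\cdot h^\star}$ sum to zero in each class modulo $U^\perp$. Hence the exponential sum vanishes on $\mathcal A'$.

It remains to show that $\mathcal A'=\mathcal A$. Let $\xi\perp U$. On $\mathcal A'$, the function $\xi\cdot(F(h)-h^\star)$ is a constant plus a combination of sigmoids, and it vanishes on the tail of the path. Clearing denominators and applying the previous paragraph gives $F(\mathcal A')\subset\mathcal A'$.

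On $\mathcal A'$, the map $F$ is the identity minus a $U$-valued contraction, so it maps $\mathcal A'$ onto itself. Since $F$ is injective on $\mathbb R^d$, all earlier iterates also lie in $\mathcal A'$. Thus $\mathcal A'=\mathcal A$.

Finally, each coordinate of $g$ is an exponential sum divided by a positive one. Aligned paths therefore give $g=0$ on $\mathcal A$. The converse is immediate. ∎

## Appendix B. Proof of Corollaries 3.2 and 3.3

The partial fraction expansion $\tanh(w/2)=\sum_{j\ge1\text{ odd}}4w/(w^2+j^2\pi^2)$ gives $\tanh(w/2)=\sum_{k\ge1}\tau_kw^{2k-1}$ with $|\tau_k|\ge4\pi^{-2k}$. Hence, for $|s|\,\|h\|<\pi$,

$$g(sh)=g(0)+\tfrac12\sum_{k\ge1}\tau_ks^{2k-1}\Delta\big[Z(h\cdot Z)^{2k-1}\big].\tag{6}$$

Suppose $g$ vanishes on the line $\mathbb Rh$. The intercept coordinate of (6) equates the odd moments of $h\cdot Z$ across sub-groups. The dot product of (6) with $h$ equates the even moments. Being bounded, $h\cdot Z$ has the same law in both sub-groups.

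**Corollary 3.2.** In both parts, $\mathcal A$ is a linear subspace. Apply Theorem 3.1, the observation above and the Cramér–Wold theorem. The condition $\Delta[YZ]=0$ and the converse in part 1 follow from (1).

**Corollary 3.3.** Explicit alignment gives $g=0$ on $\mathbb Rh^\star$. So $h^\star$ also minimizes $\mathcal L_1$, and $\hat Y$ satisfies independence.

Conversely, let $\hat Y$ come from a common minimizer and satisfy independence. The first-order conditions imply

$$\mathbb E_a\big[Y\,(1,\hat Y)\big]=\mathbb E_a\big[\tanh(\hat Y/2)\,(1,\hat Y)\big].$$

The right side does not depend on $a$. Take the new representation $(1,\hat Y)/B$, with $B$ large enough to bound its norm by $1$. By (1), it has $g\equiv0$, so its paths are aligned. By the display, the head $(0,B)$ is optimal for it. All optimal heads give the same score almost surely, so the resulting score is $\hat Y$. ∎

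## Appendix C. Proof of Theorem 4.1

For $\boldsymbol\eta\in\mathbb R^k$, put $F_{\boldsymbol\eta}=F_{\eta_k}\circ\dots\circ F_{\eta_1}$. Call $h$ *trapped* if $g(F_{\boldsymbol\eta}h)=0$ for all $k$ and all $\boldsymbol\eta\in\mathbb R^k$.

**Step 1: $d$ steps test whether a point is trapped.** Suppose $g(F_{\boldsymbol\eta}h)=0$ on $I^d$, and hence on $\mathbb R^d$. Let $r_k$ be the maximal rank of $\Psi_k(\boldsymbol\eta)=F_{\boldsymbol\eta}h$. Since $\Psi_{k+1}(\cdot,0)=\Psi_k$, we have $0=r_0\le r_1\le\dots\le d$. So $r_k=r_{k+1}$ for some $k\le d$.

Choose $\boldsymbol\eta^0$ at which $\Psi_k$ has rank $r_k$. By the constant rank theorem, $\Psi_k$ near $\boldsymbol\eta^0$ and $\Psi_{k+1}$ near $(\boldsymbol\eta^0,0)$ parametrize the same manifold germ $N$. Small steps therefore keep nearby points of $N$ in $N$, and $g$ vanishes on $N$. For every $l$, the function $g\circ\Psi_{k+l}$ then vanishes near $(\boldsymbol\eta^0,0)$, and so identically. Thus $h$ is trapped.

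**Step 2: some iterate is trapped.** Let the losses and starting point depend analytically on a parameter $\zeta$ in a compact cube of $\mathbb R^r$. Run $r+1$ blocks of $d$ steps from $I$, and let $y_0,\dots,y_{r+1}$ be the iterates at the block boundaries. Let $B$ be the set of pairs (parameter, steps) such that, for every $b\le r$, the point $y_b$ is not trapped and $g(y_{b+1})=0$.

By Step 1, $B$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986). Given $\zeta$ and the earlier blocks, the next block is confined to the zero set of a nonzero analytic function. That set has dimension at most $d-1$. The fibre dimension formula (van den Dries, 1998) gives

$$\dim B\le r+(r+1)(d-1)<(r+1)d.$$

The projection $B'\subset I^{(r+1)d}$ is definable and has less than full dimension. It is therefore null and nowhere dense.

Almost surely, for every $k$, the length-$k$ windows of $(\eta_t)$ are dense in $I^k$. This event does not depend on the data. Given any aligned pair of paths, let $\zeta$ be the starting point, ranging over a cube that contains the path. Some window avoids $B'$, so some iterate is trapped.

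For the finite-sample assertion, take $\zeta=(z_1,\dots,z_n,h^{(0)})$, so $r=(n+1)d$. Exhaust the parameter space by countably many cubes. Almost surely, the initial window avoids all the corresponding sets $B'$. Since $(r+1)d<(n+3)d^2$, alignment for $(n+3)d^2$ steps produces a trapped iterate. The paths then agree forever.

**Step 3: the shape of the trapped set.** Work on $h^\star+E$, in the coordinate $x=h-h^\star$. Let $X$ be the set of trapped points, so that $F_\eta X\subset X$ for all real $\eta$. Let $\mathcal I$ be the ideal of real-analytic functions on $E$ vanishing on $X$. Its common zero set is $X$. Let $\mathcal I_k$ be the space of order-$k$ Taylor polynomials, at $0$, of elements of $\mathcal I$.

*Closure principle: if $f$ is analytic on $E$ and its order-$k$ Taylor polynomial lies in $\mathcal I_k$ for every $k$, then $f\in\mathcal I$.*

Indeed, Krull's intersection theorem places the germ of $f$ in the ideal generated by $\mathcal I$ in the ring of convergent power series. So $f$ vanishes on $X$ near $0$. For any $x\in X$, an open set of sufficiently long step sequences sends $x$ into that neighbourhood. Thus $f(F_{\boldsymbol\eta}x)$ vanishes identically in $\boldsymbol\eta$, and $\boldsymbol\eta=0$ gives $f(x)=0$.

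*Backward invariance.* Composition with $F_\eta$ preserves the finite-dimensional space $\mathcal I_k$. For $\eta\in I$ this operator is invertible, so its inverse also preserves $\mathcal I_k$. The closure principle gives $F_\eta^{-1}X\subset X$. By Step 2, $h^{(0)}$ is therefore trapped.

*Homogeneity.* On Taylor polynomials, composition with $F_\eta$ is polynomial in $\eta$. The coefficient of $(-\eta)^j$ is the operator

$$D_jf(x)=\tfrac1{j!}\,f^{(j)}(x)[v(x),\dots,v(x)],\qquad v(x)=\nabla\mathcal L_0(h^\star+x)=Hx+O(\|x\|^2).$$

It preserves $\mathcal I_k$ and kills polynomials of degree below $j$.

Use eigen-coordinates of $H|_E$, with eigenvalues $\nu_i>0$. The span of the monomials of degrees $j,\dots,k$ is invariant under $D_j$, which acts triangularly on it. The diagonal entries are the coefficients of $(-\eta)^j$ in $\prod_i(1-\eta\nu_i)^{\alpha_i}$, and these are positive. The projection onto degrees at least $j$ is therefore a polynomial in $D_j$. By the closure principle, every homogeneous part of an element of $\mathcal I$ lies in $\mathcal I$.

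*The Krylov space.* If $f\in\mathcal I$ is homogeneous of degree $j$, then the degree-$j$ part of $f\circ F_\eta$ is $f((\mathrm{Id}-\eta H)x)$, which also lies in $\mathcal I$. Hence $f(p(H)x)=0$ for all $x\in X$ and all $p(w)=s\prod_{i=1}^{d-1}(1-\eta_iw)$.

These $p$ include an open set of polynomials of degree below $d$, so the identity holds for all such polynomials. Every element of $\mathcal I$ therefore vanishes on $\operatorname{span}\{H^kx:k\ge0\}$. Apply this to the coordinates of $g$, with $x=h^{(0)}-h^\star$.

If the eigenvalues are simple, this span is generated by the eigenvectors along which $x$ is nonzero. For generic $\boldsymbol\eta\in\mathbb R^t$, the trapped point $F_{\boldsymbol\eta}h^{(0)}$ has a nonzero $x$-coordinate wherever any of $h^{(0)},\dots,h^{(t)}$ does. Taking $t$ large gives $g=0$ on $\mathcal A$. ∎

## Appendix D. Proof of Theorem 4.2

The constants $c,C$ may change from line to line. They never depend on $T$, $\epsilon$ or sub-group $1$.

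Since $|\sigma(w)|\le1$ for $|\operatorname{Im}w|\le\pi/2$, each coordinate $g_j$ is holomorphic and bounded by $2$ on the tube $\|\operatorname{Im}h\|<\pi/2$. Put $e_t=\|h_1^{(t)}-h_0^{(t)}\|$. The update of sub-group $1$ is nonexpansive, so

$$e_{t+1}-e_t\le\eta\|g(h^{(t)})\|\le e_{t+1}+e_t.\tag{7}$$

**Separation of the decay rates.** Let $\nu_i$ be the eigenvalues of $H$, and write $\mu_i=1-\eta\nu_i=e^{-\chi_i}$. For a unit vector $a$,

$$\partial_\eta(a\cdot\chi)=\sum_i\frac{a_i\nu_i}{1-\eta\nu_i}=\frac{p_a(\eta)}{\prod_i(1-\eta\nu_i)}.$$

Here $\deg p_a<d$. The coefficient norm of $p_a$ is bounded below uniformly in $a$, because the $\nu_i$ are distinct and positive.

By Remez's inequality, $|p_a|\le\sqrt\delta$ on a subset of $(0,\bar\eta)$ of measure $O(\delta^{1/(2d)})$. On each of the at most $2d$ remaining intervals, $a\cdot\chi$ is monotone with absolute slope at least $\sqrt\delta$. So $\{|a\cdot\chi|\le\delta\}$ has measure $O(\delta^{1/(2d)})$. By Borel–Cantelli, for almost every $\eta$ there are $c,\kappa>0$ with

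$$|k\cdot\chi|\ge c\|k\|^{-\kappa}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.\tag{8}$$

**The upper bound.** By (8), the Poincaré–Dulac normal form is linear. Since $F_\eta$ is a diffeomorphism, for almost every $h^{(0)}$ the tail of the path avoids the coordinate hyperplanes of the normal form.

Choose $t_0$ large and rescale the coordinates so that $h^{(t_0+t)}=\Phi(\mu_1^t,\dots,\mu_d^t)$. We may assume that $\Phi$ maps the polydisc of radius $2$ biholomorphically into the tube. Write

$$g_j\circ\Phi=\sum_\alpha c_\alpha u^\alpha,\qquad|c_\alpha|\le2^{1-|\alpha|}.$$

By (7), the numbers $a_t=\sum_\alpha c_\alpha\mu^{\alpha t}$ satisfy $|a_t|\le2\epsilon/\eta$ for $0\le t<T-t_0$.

For large $n$, let $\Lambda=\{\alpha:\alpha\cdot\chi\le n\}$, so $|\Lambda|\le Cn^d$. Given $\beta$ with $\beta\cdot\chi\le n/2$, define

$$q(w)=\prod_{\alpha\in\Lambda\setminus\{\beta\}}(1-w/\mu^\alpha)=\sum_tq_tw^t.$$

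This polynomial has three properties.

* Its coefficients satisfy $\sum_t|q_t|\le(2e^n)^{|\Lambda|}\le e^{Cn^{d+1}}$.
* For $\alpha\notin\Lambda$, we have $0\le q(\mu^\alpha)\le1$.
* We have $|q(\mu^\beta)|\ge e^{cn^{d+1}}$. Indeed, every factor has modulus at least $cn^{-\kappa}$ by (8). At least $cn^d$ factors have $\alpha\cdot\chi\ge3n/4$, and hence modulus at least $e^{n/4}-1$.

Suppose that $T\ge Cn^d$ and $\epsilon\le e^{-Cn^{d+1}}$. The identity

$$\sum_tq_ta_t=c_\beta\,q(\mu^\beta)+\sum_{\alpha\notin\Lambda}c_\alpha\,q(\mu^\alpha)$$

then gives $|c_\beta|\le Ce^{-cn^{d+1}}$. All indices with $\alpha\cdot\chi>n/2$ have $|\alpha|\ge cn$. Hence $\sum_\alpha|c_\alpha|\le Ce^{-cn}$, and $\|g\|\le Ce^{-cn}$ on a fixed complex neighbourhood of $h^\star$.

Apply Hadamard's three-circles theorem along a fixed chain of complex balls with real centres from $h^\star$ to $0$. This extends the bound to the complex unit ball, with a smaller $c$.

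Cauchy's estimate in (6) now gives $|\Delta[(\xi\cdot Z)^{2k}]|\le C\pi^{2k}e^{-cn}$ for real unit vectors $\xi$. Summing the cosine series,

$$|\Delta[\cos(\xi\cdot Z)]|\le Ce^{\pi\|\xi\|-cn}\qquad\text{for all }\xi\in\mathbb R^d.$$

Let $f$ be $1$-Lipschitz on $\mathcal Z$ and vanish at some point. The sets $\mathcal Z$ and $-\mathcal Z$ are separated, so $f$ has an even $C$-Lipschitz extension supported in the ball of radius $2$.

Convolve it with a rescaled even Schwartz kernel of integral $1$ whose Fourier transform is supported in $\|\xi\|\le cn/(2\pi)$. This changes $f$ by $O(1/n)$. The result is a superposition of the corresponding cosines, with total weight $O(n^d)$. Therefore

$$|\Delta[f(Z)]|\le C/n+Cn^de^{-cn/2}\le C/n.$$

Taking $n=\lfloor c/R\rfloor$ proves the upper bound. If this $n$ is not large, the bound follows from $\mathrm{Gap}\le2$.

**The lower bound.** Richter's theorem (1957) states that the expectations of $N$ integrable functions can be reproduced by a probability measure on the same space with at most $N+1$ atoms. Apply it to the coordinates of the per-example gradient at $h^{(t)}$ for $t<n^d$, and to their derivatives of orders $0,\dots,n$ at $h^\star$. This defines a sub-group $1$ with $O(n^d)$ atoms.

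The paths agree exactly for $n^d$ steps. Schwarz's lemma gives $\|g(h)\|\le C\|h-h^\star\|^{n+1}$ for $\|h-h^\star\|\le1$. By (7) and geometric convergence, for large $n$,

$$\sup_te_t\le\eta\sum_{t\ge n^d}\|g(h^{(t)})\|\le e^{-cn^{d+1}}.$$

This sub-group is admissible as soon as $n^d\ge T$ or $e^{-cn^{d+1}}\le\epsilon$. The choice $n=\lceil C/R\rceil$ ensures one of the two.

Since the density is bounded, balls of radius $c/n$ around the atoms carry at most half the mass of sub-group $0$. The Wasserstein distance is therefore at least $c/(2n)$, which is at least a constant multiple of $R$. ∎
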